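\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\NMF}{\mathrm{NMF}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}
\title{Failure of the overlap Griffiths inequality for hierarchical spin glasses in a strong field}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Castellana, Barra and Guerra improved the mean-field free-energy bound for Dyson's hierarchical ferromagnet by a recursion based on Griffiths' inequality. They asked for an inequality that would carry this recursion over to the hierarchical Edwards-Anderson model (HEA) in a Gaussian field. We show that there is none valid for all such fields. For every decay exponent $\sigma>1/2$, every inverse temperature above an explicit threshold $\beta_*(\sigma)$ and every field variance, the overlaps at all sufficiently distant sites are negatively correlated once the mean of the field is large enough. In this regime, the bound given by stopping the recursion at any sufficiently high level is false. The threshold is sharp: below it both signs are reversed. We also prove that distant overlaps are positively correlated in a centered field, at high temperature or for large field variance. Finally, if sufficiently many low levels of the HEA are switched off, even the closed-form bound at the end of the recursion fails at suitable temperatures and fields. All estimates are uniform in the volume.
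\end{abstract}

\section{Introduction}

Much of the rigorous mean-field (MF) theory of spin glasses rests on a remainder having a sign. For the Sherrington-Kirkpatrick (SK) model, Guerra's interpolation \cite{guerra} writes the difference between the replica-symmetry-breaking (RSB) functional and the free energy as an average of squares, and Talagrand \cite{parisiformula} proved that the resulting bound is sharp. When interactions decay with distance, the remainder contains the fluctuations of the overlap in small regions, and a better bound has to take them into account.

The hierarchical Edwards-Anderson model (HEA) \cite{fjp}, which is the spin-glass version of Dyson's hierarchical model (DHM) \cite{dyson}, is a convenient setting for this problem. Its low-temperature phase is the subject of recent work \cite{locking,rsb,transitions}. Castellana, Barra and Guerra \cite{cbg} proved MF bounds for both models. For DHM they also found a better, non-mean-field (NMF) bound. They descend the hierarchy one level at a time, replacing by a field only the couplings between the two halves of each block. Griffiths' inequality \cite{griffiths} gives the sign of the error at every step, so they obtain a bound wherever the recursion is stopped, and a closed formula at its end. They left open the corresponding inequality for the HEA. In the replica-symmetric (RS) case it reads
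\begin{equation}\label{griffiths}
\Delta_{ij}\equiv\E\la S_iS_j\ra^2-\E\la S_i\ra^2\,\E\la S_j\ra^2\geq0 ,
\end{equation}
and it says that the overlaps of two replicas at sites $i$ and $j$ are positively correlated.

Inequalities of Griffiths' type are known on the Nishimori line \cite{mnc}, and an analogue of the first one holds for symmetric couplings \cite{cl}. Contucci, Unguendoli and Vernia \cite{cuv} showed that averaged bond correlations need not be monotone in the strength of other bonds. Fr\"ohlich and Zegarli\'nski \cite{fz} bounded the decay of correlations in long-range spin glasses at high temperature. These results do not decide (\ref{griffiths}) for the HEA.

In this paper we show that (\ref{griffiths}) is false in the HEA for every decay exponent $\sigma>1/2$. At high temperature or in a strong field, we prove that a single amplitude $\Gamma$ governs both $\Delta_{ij}$ at large distance and the error of the NMF recursion (Theorem \ref{thm:asym}). In a centered Gaussian field $\Gamma$ is positive (Theorem \ref{thm:centered}). As the mean of the field tends to infinity, $\Gamma$ takes the sign of
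\[
1-\sum_{j\neq i}\big(e^{4v_{ij}}-1\big),
\]
provided this number is nonzero, where $v_{ij}$ is $\beta^2$ times the variance of the coupling between $i$ and $j$ (Theorem \ref{thm:expansion}). Thus, below an explicit temperature and in a strong enough field, the inequality fails at all large distances, and the bounds that it was meant to give fail at all high levels (Theorem \ref{thm:main}). If the lowest levels are switched off, the closed formula can fail as well (Theorem \ref{thm:closed}). We do not decide whether the closed formula is a bound for the unmodified HEA with $\sigma>1/2$.

The main difficulty is that for $\sigma\leq1$ the couplings are not absolutely summable, while the temperature is not high. We overcome it with a Gaussian bound on the overlaps which propagates from each level to the next (Theorem \ref{thm:gauss}). This is in the spirit of Lata\l a's argument for the SK model \cite[Section 1.4]{book}. We choose the order parameter along the interpolation by a differential equation, an idea due to Barbier and Macris \cite{bm}. The three overlap covariances from which $\Gamma$ is built, and the quadratic expressions for their evolution, are familiar from the SK model \cite{at,gt,book}.

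\section{Hierarchical Edwards-Anderson Model}

We consider $N=2^n$ spins $S_i=\pm1$. An $l$-block is a set of sites $\{(m-1)2^l+1,\dots,m2^l\}$, and $d(i,j)$ is the smallest $l$ for which $i$ and $j$ lie in the same $l$-block. It is useful to allow an arbitrary variance at each distance.

\begin{defn}\label{def:model}
Let $v_1,\dots,v_n\geq0$, $h\in\mathbb R$ and $\tau\geq0$. The hierarchical spin glass with these parameters has free energy
\[
f_n=\frac1N\,\E\log\sum_{\vec S}\exp\Big(\sum_{i<j}K_{ij}S_iS_j+\sum_ih_iS_i\Big),
\]
where $K_{ij}\sim\mathcal N(0,v_{d(i,j)})$ and $h_i\sim\mathcal N(h,\tau)$ are independent. The HEA at inverse temperature $\beta>0$ is the case
\begin{equation}\label{hea}
v_l=\beta^2\sum_{m=l}^n2^{-2\sigma m}.
\end{equation}
\end{defn}

Equation (\ref{hea}) follows from the recursive definition in \cite{cbg} by adding the independent couplings that a pair of spins receives from the different levels. We set
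\[
b_l=2^{l-1}v_l,\qquad B_k=\sum_{l>k}b_l,\qquad b=B_0,
\]
so that $b$ is the total variance of the couplings at one site. For the HEA with $\sigma>1/2$,
\begin{equation}\label{scales}
\beta^22^{-2\sigma l}\leq v_l\leq2\beta^22^{-2\sigma l},\qquad B_{l-1}\leq C_\sigma b_l,\qquad
b=\beta^2\sum_{l=1}^n\big(2^{l(1-2\sigma)}-2^{-2l\sigma}\big).
\end{equation}
We write $\la\cdot\ra$ for the Gibbs average over independent replicas, $R_i^{ac}=S_i^aS_i^c$ for the overlap of replicas $a\neq c$ at site $i$, and $R_i=R_i^{12}$. Then $\Delta_{ij}$ is the covariance of $R_i$ and $R_j$ under $\E\la\cdot\ra$.

Let us transcribe the NMF recursion of \cite{cbg}. For $s=l-1+t$ with $0\leq t\leq1$, and for $\eta\geq0$, the \emph{system $(s,\eta)$} has coupling variances $(v_1,\dots,v_{l-1},tv_l,0,\dots,0)$ and field variance $\eta$. Its $l$-blocks are independent. If $F(s,\eta)$ is its free energy and $d(i,j)=l$, Gaussian integration by parts gives
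\begin{equation}\label{dF}
\partial_sF=\frac{b_l}4\big(1-\E\la R_iR_j\ra\big),\qquad \partial_\eta F=\frac12\big(1-\E\la R_i\ra\big).
\end{equation}
Fix $q\in[0,1]$. Along the path $\eta'(s)=-b_lq$, $\eta(n)=\tau$, we therefore have
\begin{equation}\label{step}
\frac{dF}{ds}=\frac{b_l}{4}\Big[(1-q)^2-\E\la(R_i-q)(R_j-q)\ra\Big].
\end{equation}
The remainder equals $\Delta_{ij}+(\E\la R_i\ra-q)^2$. It is the counterpart of the remainder $\la(S_i-m)(S_j-m)\ra$ in \cite[Theorem 5]{cbg}. Dropping it at the levels above $k$ leads to the following functional.

\begin{defn}
For $0\leq k<n$, the NMF functional at level $k$ is
\[
\phi_k(q)=F(k,\tau+B_kq)+\frac{B_k}4(1-q)^2,\qquad \phi_k^{\NMF}=\min_{0\leq q\leq1}\phi_k(q).
\]
\end{defn}

Any inequality that makes the remainder in (\ref{step}) non-negative would imply
\begin{equation}\label{wouldbe}
f_n\leq\phi_k^{\NMF}\qquad\text{for all }0\leq k<n .
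\end{equation}
The RS functional is a limit of RSB functionals, so an RSB version of the recursion would also imply (\ref{wouldbe}). At $k=0$ we get the closed formula
\begin{equation}\label{closed}
\phi_0(q)=\E\log2\cosh\big(h+z\sqrt{\tau+bq}\big)+\frac b4(1-q)^2,\qquad z\sim\mathcal N(0,1).
\end{equation}
By (\ref{scales}), it differs from the RS case of the MF bound \cite[Theorem 3]{cbg} by the same subtraction of $\sum_l2^{-2l\sigma}$ as in DHM.

To compute the remainder we use a path along which the overlaps stay centered. Let $\eta(s)$ solve
\begin{equation}\label{path}
\eta'(s)=-b_l\,q(s),\qquad \eta(n)=\tau,\qquad q(s)\equiv\E\la R_i\ra\ \text{ in the system }(s,\eta(s)).
\end{equation}
The function $\E\la R_i\ra$ takes values in $[0,1]$, and it is Lipschitz in $(s,\eta)$ by integration by parts. Hence (\ref{path}) has a unique solution, and $\tau\leq\eta(s)\leq\tau+b$. We denote by $\nu_s$ the average $\E\la\cdot\ra$ along this path, so that $\nu_n$ is the original model. For $l-1<s\leq l$, let $\Delta(s)$ be the covariance under $\nu_s$ of two overlaps at distance $l$.

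Write $\int_k^n(\cdot)\,db=\sum_{l>k}b_l\int_{l-1}^l(\cdot)\,ds$ and, when $B_k>0$, put $q_k^*=B_k^{-1}\int_k^nq(s)\,db$. Then $\eta(k)=\tau+B_kq^*_k$, and (\ref{dF}) gives the sum rule
\begin{equation}\label{sumrule}
f_n=\phi_k(q_k^*)+\frac14\int_k^n\Big[(q(s)-q_k^*)^2-\Delta(s)\Big]db .
\end{equation}

For a block $A$ we set
\[
Q_A^{ac}=|A|^{-1/2}\sum_{i\in A}\big(R_i^{ac}-q(s)\big),
\]
and we omit the superscript when it is $12$. For $l-1\leq s\leq l$, we fix an $l$-block $\Lambda$ and write $Q_1,Q_2$ for the variables of its two halves. Thus $Q_\Lambda=(Q_1+Q_2)/\sqrt2$ and, by symmetry, $\Delta(s)=2^{1-l}\nu_s(Q_1Q_2)$.

Up to an additive constant, the $s$-derivative of the covariance of the Boltzmann exponent in $\Lambda$ is $b_lY^{ac}$, where $Y^{ac}=Q_1^{ac}Q_2^{ac}$. Integration by parts then gives, for a fixed function $\Phi$ of $m$ replicas in $\Lambda$,
\begin{equation}\label{ibp}
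\begin{gathered}
\frac{d}{ds}\nu_s(\Phi)=b_l\,\nu_s(\Phi Y_m),\\
Y_m=\sum_{a<c\leq m}Y^{ac}-m\sum_{a\leq m}Y^{a,m+1}+\frac{m(m+1)}2Y^{m+1,m+2}.
\end{gathered}
\end{equation}
The coefficients in $Y_m$ add up to zero, so the additive constant plays no role and $\nu_s(Y_m)=0$.

Our first result controls the overlaps on all scales. It involves the numbers
\[
\varepsilon=\sup_{\tau\leq\eta\leq\tau+b}\E\cosh^{-2}(h+z\sqrt\eta),\qquad \kappa=\frac1{\log(e/\varepsilon)}\leq1 .
\]

\begin{thm}[Gaussian bound]\label{thm:gauss}
There are absolute constants $C_0$ and $0<c_0\leq1/(32C_0)$ with the following property. For any model of Definition \ref{def:model} such that
\begin{equation}\label{W}
b\,\kappa\leq c_0,
\end{equation}
and for all $0\leq s\leq n$ and $x\in\mathbb R^N$,
\[
\psi_s(x)\equiv\log\nu_s\Big(\exp\sum_ix_i(R_i-q(s))\Big)\leq C_0\kappa|x|^2 .
\]
\end{thm}

\begin{proof}
Let $\gamma(s)=\sup_{x\neq0}\psi_s(x)/|x|^2$. By Hoeffding's lemma, $0<\gamma(s)\leq N$. All constants in this proof are absolute.

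At $s=0$ the variables $\zeta_i=(1-R_i)/2$ are independent Bernoulli variables with mean $\theta\leq\varepsilon/2$, and
\[
\nu_0\big(e^{(\zeta_i-\theta)^2/\kappa}\big)\leq\theta e^{1/\kappa}+e^{\theta^2/\kappa}\leq e/2+e^{1/4}.
\]
By the usual equivalence between sub-Gaussian conditions for a centered variable, $\gamma(0)\leq C_1\kappa$.

We claim that for $l-1\leq s\leq l$,
\begin{equation}\label{riccati}
|\partial_s\psi_s(x)|\leq C_2\,b_l\,\gamma(s)^2|x|^2 .
\end{equation}
Since $\psi_s$ is additive over $l$-blocks, we may suppose that $x$ is supported in $\Lambda$. Drop the index $s$, and put $X=\sum_ix_i(R_i-q(s))$, $\psi=\psi_s(x)$ and $u=\sqrt\gamma\,|x|$. Then $0\leq\psi\leq u^2$, and $\nu(e^{\lambda X})\leq e^{\lambda^2u^2}$ for all real $\lambda$. Equation (\ref{ibp}) gives
\begin{equation}\label{dpsi}
\partial_s\psi=b_l\,\nu\big((e^{X-\psi}-1-X)\,Y_2\big).
\end{equation}
Also $\nu(e^{\lambda Q_1})\leq e^{\gamma\lambda^2}$, and averaging over a Gaussian $\lambda$ yields $\nu(e^{Q_1^2/8\gamma})\leq\sqrt2$. Since $|Q_1Q_2|\leq(Q_1^2+Q_2^2)/2$, each $Y=Y^{ac}$ satisfies
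\begin{equation}\label{Ytail}
\nu\big(e^{|Y|/8\gamma}\big)\leq\sqrt2,\qquad\text{hence}\qquad\|Y\|_2\leq C\gamma .
\end{equation}

Suppose $u\leq1$. Then $|e^{X-\psi}-1-X|\leq X^2e^{|X|}+\psi(1+|X|)$, which has $L^2$ norm at most $Cu^2$. The Cauchy-Schwarz inequality in (\ref{dpsi}) gives (\ref{riccati}).

Suppose $u>1$. By Jensen's inequality, the relative entropy of the density $e^{X-\psi}$ is at most $\log\nu(e^{2(X-\psi)})\leq4u^2$. The entropy inequality and (\ref{Ytail}) give
\[
\nu\big(e^{X-\psi}|Y|\big)\leq8\gamma\big(4u^2+\log\sqrt2\big).
\]
Moreover $\nu((1+|X|)|Y|)\leq C\gamma u$. Thus (\ref{riccati}) holds in this case too.

By (\ref{riccati}) and $\gamma\leq N$, the function $\gamma$ is Lipschitz, and $|\gamma'|\leq C_2b_l\gamma^2$ almost everywhere. Integrating, we find $1/\gamma(s)\geq1/(C_1\kappa)-C_2b$. The theorem follows with $C_0=2C_1$ and $c_0$ small enough.
\end{proof}

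For the HEA with $\sigma>1/2$, condition (\ref{W}) holds for all $n$ in each of three cases: $\beta$ is small; $\beta,\tau$ are arbitrary and $|h|$ is large; or $\beta$ is arbitrary and $\tau$ is large.

We can now identify the leading term of the remainder. For an $l$-block $\Lambda$, let
\[
G_1(l)=\nu_l(Q_\Lambda^{12}Q_\Lambda^{12}),\qquad G_2(l)=\nu_l(Q_\Lambda^{12}Q_\Lambda^{13}),\qquad G_3(l)=\nu_l(Q_\Lambda^{12}Q_\Lambda^{34}),
\]
and define
\begin{equation}\label{Gamma}
D(l)=G_1-2G_2,\qquad\Gamma(l)=G_1^2-4G_2^2+3G_3^2=D\,(G_1+2G_2)+3G_3^2 .
\end{equation}
The amplitude $\Gamma\equiv\Gamma(n)$ involves only the original model. With $\chi_{ij}=\la S_iS_j\ra-\la S_i\ra\la S_j\ra$, expanding the definitions gives
\begin{equation}\label{physical}
\begin{gathered}
G_3=\frac1{|\Lambda|}\Var\sum_{i\in\Lambda}\la S_i\ra^2,\qquad
G_2-G_3=\frac1{|\Lambda|}\sum_{i,j\in\Lambda}\E\big[\chi_{ij}\la S_i\ra\la S_j\ra\big],\\
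D+G_3=\frac1{|\Lambda|}\sum_{i,j\in\Lambda}\E\chi_{ij}^2 .
\end{gathered}
\end{equation}

\begin{thm}[Overlap correlations and free energy]\label{thm:asym}
Consider the HEA with $\sigma>1/2$, and assume (\ref{W}). For $d(i,j)=l\geq1$ and $0\leq k<n$,
\begin{align}
\Delta_{ij}&=v_l\Big[\Gamma+O\big(2^{-(2\sigma-1)l}\big)\Big],\label{asymcov}\\
f_n-\phi_k^{\NMF}&=-\frac18\Big[\Gamma+O\big(2^{-(2\sigma-1)k}\big)\Big]\sum_{l>k}b_lv_l .\label{asymf}
\end{align}
The constants depend only on $\sigma$ and $\beta$.
\end{thm}

\begin{proof}
A \emph{monomial} of degree $r$ is a product $P$ of $r$ factors of the form $Q_A^{ac}$, with $A\subset\Lambda$. Each factor $Q$ depends on $s$ through its centering. Differentiating $\nu_s(Q)=0$ shows that $\partial_sQ=-b_l\nu_s(QY_m)$. Therefore, if $P$ involves only the first $m$ replicas,
\begin{equation}\label{mono}
\frac d{ds}\nu_s(P)=b_l\Big[\nu_s(PY_m)-\sum_{Q}\nu_s(P/Q)\,\nu_s(QY_m)\Big].
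\end{equation}
Here the sum is over the $r$ factors, and $P/Q$ is $P$ with that factor removed. By iteration, the $j$-th derivative is $b_l^j$ times a combination of products of expectations of monomials, of total degree $r+2j$. By Theorem \ref{thm:gauss} and H\"older's inequality, it is $O(b_l^j)$.

At $s=l-1$ the two halves of $\Lambda$ are independent and identically distributed, and every $Q$ is centered. In particular, all the terms $\nu_s(QY_m)$ vanish there. If $P$ involves only one half, then $\nu_s(PY_m)$ vanishes as well, so
\begin{equation}\label{onehalf}
\nu_l(P)=\nu_{l-1}(P)+O(b_l^2).
\end{equation}
For $P=Q_1Q_2$, we have $\nu_{l-1}(P)=0$ and $Y_2=Y^{12}-2Y^{13}-2Y^{23}+3Y^{34}$. The right derivative at $s=l-1$ is therefore $b_l\Gamma(l-1)$, and
\begin{equation}\label{twohalves}
\nu_{l-1+t}(Q_1Q_2)=tb_l\big[\Gamma(l-1)+O(b_l)\big].
\end{equation}
Independence also shows that the covariances of $Q_\Lambda$ at $s=l-1$ are the $G_\alpha(l-1)$. Hence $G_\alpha(l)-G_\alpha(l-1)=O(b_l)$, and
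\begin{equation}\label{Gconv}
\Gamma(l-1)=\Gamma+O(B_{l-1}).
\end{equation}
Up to this point the $v_l$ were arbitrary, subject to (\ref{W}).

Apply (\ref{twohalves}) with $t=1$, and then (\ref{onehalf}) at each level above $l$. This gives
\[
2^{l-1}\Delta_{ij}=\nu_n(Q_1Q_2)=b_l\Gamma+O(B_{l-1}^2).
\]
By (\ref{scales}), this is (\ref{asymcov}).

We turn to the free energy. By (\ref{twohalves}) and (\ref{Gconv}),
\[
\int_k^n\Delta(s)\,db=\frac12\big[\Gamma+O(B_k)\big]\sum_{l>k}b_lv_l .
\]
Since $q'(s)=b_l2^{-l/2}\nu_s(Q_\Lambda Y_2)$, we have $|q(s)-q_k^*|\leq CB_k2^{-k/2}$ for $s\geq k$. The square in (\ref{sumrule}) thus contributes $O(B_k^32^{-k})$.

It remains to replace $q_k^*$ by the minimizer. Let $\bar q(\eta)=\E\la R_i\ra$ in the system $(k,\eta)$. By (\ref{dF}),
\[
\phi_k'(q)=\frac{B_k}2\big[q-\bar q(\tau+B_kq)\big].
\]
Integration by parts gives $\bar q'(\eta)=G_1-4G_2+3G_3$, with the covariances evaluated on a $k$-block of that system. For $\tau\leq\eta\leq\tau+B_k$, this block satisfies (\ref{W}) with values of $b$ and $\kappa$ no larger than the original ones. Theorem \ref{thm:gauss} gives $|\bar q'|\leq16C_0\kappa$, so $\phi_k''\geq B_k/4$. Also $\phi_k'(q_k^*)=B_k(q_k^*-q(k))/2$. Hence
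\[
0\leq\phi_k(q_k^*)-\phi_k^{\NMF}\leq\frac{2\,\phi_k'(q_k^*)^2}{B_k}=O(B_k^32^{-k}).
\]
Finally, $B_k^22^{-k}\leq C\sum_{l>k}b_lv_l$ by (\ref{scales}). Substituting in (\ref{sumrule}) proves (\ref{asymf}).
\end{proof}

The amplitude $\Gamma$ is an indefinite quadratic form, and by (\ref{Gamma}) it can be negative only if $D<0$. Gauge symmetry excludes this for a centered field. For another use of this symmetry to bound overlap fluctuations, see \cite{highdim}.

\begin{thm}[Centered field]\label{thm:centered}
For any model of Definition \ref{def:model} with $h=0$, one has $\Gamma\geq\frac34e^{-8(\tau+b)}$.
\end{thm}

\begin{proof}
We first prove that $D=D(n)\geq0$. If $\tau=0$, then $G_2=0$ by spin-flip symmetry. Let $\tau>0$, and consider $U=\sum_ih_iS_i^1$ under $\nu=\nu_n$. Given $\vec S^1$, the disorder has a log-concave density with respect to its Gaussian law, because the logarithm of the partition function is convex in the disorder. By the Brascamp-Lieb inequality \cite{bl}, such a density cannot increase the variance of a linear function. Thus $\Var(U\,|\,\vec S^1)\leq\tau N$. The gauge transformation $(K_{ij},h_i)\mapsto(K_{ij}S^1_iS^1_j,h_iS^1_i)$ shows that the conditional law of $U$ does not depend on $\vec S^1$. Hence $\Var U\leq\tau N$.

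On the other hand, let $T^{ac}=\sum_iR_i^{ac}$. Integration by parts gives
\[
\nu(U)=\tau\,\nu(N-T^{12}),\qquad\nu(U^2)=\tau N+\tau\,\nu\big(U(N-T^{12})\big),
\]
and $\nu(U\Phi)=\tau\,\nu(\Phi\,(N+T^{12}-2T^{13}))$ for a function $\Phi$ of two replicas. Taking $\Phi=T^{12}-\nu(T^{12})$, we obtain $\Var U=\tau N-\tau^2ND$. So $D\geq0$.

Since $G_2$ is the average of a square, $G_1+2G_2\geq D$. By (\ref{Gamma}) and (\ref{physical}),
\[
\Gamma\geq D^2+3G_3^2\geq\tfrac34(D+G_3)^2\geq\tfrac34\big(\E\chi_{ii}^2\big)^2 .
\]
Let $y=h_i+\sum_jK_{ij}S_j$, and let $Z_\pm$ be the average of $e^{\pm y}$ in the system with site $i$ deleted. Then $Z_+Z_-\geq1$, so
\[
\E\chi_{ii}^{-1}=\E\frac{(Z_++Z_-)^2}{4Z_+Z_-}\leq\E\cosh^2\big(z\sqrt{\tau+b}\big)\leq e^{2(\tau+b)}.
\]
Jensen's inequality gives $\E\chi_{ii}^2\geq e^{-4(\tau+b)}$.
\end{proof}

By (\ref{physical}), $D$ is the spin-glass susceptibility minus the normalized sample-to-sample variance of the overlap. In the next Section we show that the second term can be the larger one when the field has a large mean.

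\section{Hierarchical Edwards-Anderson Model in a Strong Field}

We fix $\tau\geq0$ and $\bar b<\infty$, consider any model of Definition \ref{def:model} with $b\leq\bar b$, and let $h\to+\infty$. The small parameter is
\[
p=e^{-2h+2\tau+2b},
\]
which is the density of negative spins to leading order. Since $\varepsilon\leq4p$, condition (\ref{W}) holds for large $h$, as we assume from now on. Constants $C$ and $O(\cdot)$ may depend on $\tau$, $\bar b$ and the degrees involved. Unless stated otherwise, they do not depend on $n$, $l$, $h$ or the $v_l$.

We first sharpen the moment bounds of the previous Section.

\begin{lem}\label{lem:moments}
Let $l-1\leq s\leq l$. Then $1-q(s)\leq Cp$. Moreover, let $P$ be a monomial of degree $r\geq1$ in the variables $Q_1^{ac},Q_2^{ac}$, and let $m\in\{1,2\}$ be the number of halves that it involves. Then
\[
\nu_s(|P|)\leq
\begin{cases}
C\,2^{-lr/2}(2^lp)^m&\text{if }2^lp\leq1,\\
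C\,p^{r/2}&\text{if }2^lp>1.
\end{cases}
\]
\end{lem}

\begin{proof}
Put $\xi_i=(1-S_i)/2$. For a set $I$ of sites, let $\la\cdot\ra_I$ be the Gibbs average with $I$ deleted. Let $X_\pm$ be the centered Gaussian part of the terms of the exponent that involve $I$, when all spins in $I$ equal $\pm1$. Comparing these two configurations of $I$, we get
\[
\Big\la\prod_{i\in I}\xi_i\Big\ra\leq e^{-2h|I|}\frac{\la e^{X_-}\ra_I}{\la e^{X_+}\ra_I}\leq e^{-2h|I|}\la e^{X_-}\ra_I\la e^{-X_+}\ra_I .
\]
The disorder in $X_\pm$ is independent of $\la\cdot\ra_I$, and $X_\pm$ has variance at most $|I|(\tau+2b)$. So each $L^j$ norm of the left-hand side, $j<\infty$, is $O(p^{|I|})$. As $0\leq1-R_i^{ac}\leq2(\xi_i^a+\xi_i^c)$, we obtain $1-q(s)\leq Cp$ and
\[
|R_i^{ac}-q(s)|\leq2(\xi_i^a+\xi_i^c)+Cp .
\]
By H\"older's inequality, a product of $r$ such factors on $m'$ distinct sites has expectation $O(p^{m'})$. The expansion of $P$ contains $O(2^{lm'})$ such products, for $m\leq m'\leq r$. This proves the case $2^lp\leq1$.

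For the other case it suffices to bound the even moments of $Q_1$. Let $r$ be even, and let $Q$ be $Q_1$ or $Q_\Lambda$. By (\ref{Ytail}) and $\gamma\leq C_0/\log(e/4p)$, there is a constant $M$, depending only on $r$, with $\nu_s(|Y^{ac}|>M)\leq Cp^{2r}$. Splitting according to this event and using Theorem \ref{thm:gauss}, we find
\[
\nu_s\big(|Q|^j|Y^{ac}|\big)\leq M\nu_s(|Q|^j)+Cp^r,\qquad j\leq r .
\]
With (\ref{mono}) and H\"older's inequality, this gives
\begin{equation}\label{gronwall}
\Big|\frac d{ds}\nu_s(Q^r)\Big|\leq Cb_l\big[\nu_s(Q^r)+p^r\big].
\end{equation}

Let $l_1$ be the largest integer with $2^{l_1}p\leq1$, and put $\mu_r(l)=p^{-r/2}\nu_l(Q_\Lambda^r)$. The first case gives $\mu_r(l_1)\leq C$. For $l>l_1$, expand $Q_\Lambda^r=2^{-r/2}(Q_1+Q_2)^r$ at $s=l-1$, where $Q_1$ and $Q_2$ are independent and centered, and then integrate (\ref{gronwall}). For $r=2$ we obtain
\[
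\mu_2(l)\leq e^{Cb_l}\mu_2(l-1)+Cb_l ,
\]
so $\mu_2$ is bounded, because $\sum_lb_l\leq\bar b$. For $r\geq4$, the mixed terms contain only moments of order at most $r-2$, which are bounded by induction. Thus
\[
\mu_r(l)\leq e^{Cb_l}\big[\tfrac12\mu_r(l-1)+C\big],
\]
and $\mu_r$ is bounded too. Applying (\ref{gronwall}) to $Q=Q_1$ completes the proof.
\end{proof}

The sign of the amplitude is determined by
\[
\Theta_l=\sum_{m=1}^l2^{m-1}\big(e^{4v_m}-1\big)\leq e^{4\bar b}-1 .
\]

\begin{thm}[Strong-field expansion]\label{thm:expansion}
As $h\to+\infty$, uniformly in $n$, in $0\leq l\leq n$ and in the variances with $b\leq\bar b$,
\begin{equation}\label{expansion}
\Gamma(l)=256\,p^3\big[1-\Theta_l+o(1)\big].
\end{equation}
Moreover, if $2^l\geq p^{-2}$ and $0<t\leq1$, then
\begin{equation}\label{Deltas}
\Delta(l-1+t)=tv_l\big[\Gamma(l-1)+O(p^4)\big].
\end{equation}
\end{thm}

\begin{proof}
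We begin with the low levels. Fix $l_0$ and let $s=l\leq l_0$; in this paragraph constants may depend on $l_0$. Reversing a set $I\subset\Lambda$ in the all-plus configuration multiplies its weight by a log-normal variable whose $L^j$ norms are $O(p^{|I|})$. For $I=\{i\}$ this variable is
\[
W_i=\exp\Big(-2h_i-2\sum_{j\in\Lambda\setminus\{i\}}K_{ij}\Big).
\]
Consequently, with errors measured in any fixed finite moment,
\[
\la S_i\ra=1-2W_i+O(p^2),\qquad\chi_{ii}=4W_i+O(p^2),\qquad\chi_{ij}=O(p^2)\quad(i\neq j).
\]
Lemma \ref{lem:moments} gives $\eta(l)=\tau+B_l+O(p)$, so $\E W_i=p+O(p^2)$. For $i\neq j$ the variables $W_i$ and $W_j$ share only $K_{ij}$, whence
\[
\Cov(W_i,W_j)=(\E W_i)^2\big(e^{4v_{d(i,j)}}-1\big).
\]
Inserting these expressions in (\ref{physical}), we obtain
\begin{equation}\label{leading}
G_1=8p+O(p^2),\qquad G_2=4p+O(p^2),\qquad G_3=O(p^2),
\end{equation}
and
\begin{equation}\label{Dlow}
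D(l)=16\Big[\E W_i^2-\sum_{j\in\Lambda}\Cov(W_i,W_j)\Big]+O(p^3)=16p^2(1-\Theta_l)+O(p^3).
\end{equation}

We next follow the covariances through an arbitrary level $l$. Let $P$ be a monomial of degree two in $Q_1^{ac},Q_2^{ac}$. By (\ref{mono}), each term of the second derivative of $\nu_s(P)$ has total degree six and contains an expectation involving both halves. By Lemma \ref{lem:moments}, this derivative is $O(b_l^2p^22^{-l})$ if $2^lp\leq1$, and $O(b_l^2p^3)$ otherwise. The first derivative at $s=l-1$ is computed by independence, as in (\ref{twohalves}). Hence
\begin{equation}\label{flow}
G_\alpha(l)=G_\alpha(l-1)+b_l\Gamma_\alpha(l-1)+O\big(b_lp^2(2^{-l}+p)\big),
\end{equation}
where each $\Gamma_\alpha$ is a fixed quadratic form in $G_1,G_2,G_3$. The first is the form in (\ref{Gamma}), and the second is
\[
\Gamma_2=\nu_{l-1}\big(Q_1^{12}Q_2^{13}Y_3\big)=2G_1G_2-2G_2^2-6G_2G_3+6G_3^2 .
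\]
Lemma \ref{lem:moments} gives $G_\alpha=O(p)$, so the increments in (\ref{flow}) are $O(b_lp^2)$. Summing from $l=0$, we see that (\ref{leading}) holds at all levels, with uniform constants. It follows that $\Gamma_1=O(p^3)$ and $\Gamma_2=32p^2+O(p^3)$. Then (\ref{flow}) gives
\[
D(l)-D(l-1)=-64\,b_lp^2+O\big(b_lp^2(2^{-l}+p)\big).
\]
On the other hand, $\Theta_l-\Theta_{l-1}=4b_l+O(b_l2^{-l})$, because $v_l\leq\bar b\,2^{1-l}$. Summing over the levels above $l_0$ and using (\ref{Dlow}), we get for all $l$
\[
\big|p^{-2}D(l)-16(1-\Theta_l)\big|\leq C\,2^{-l_0}+C(l_0)\,p .
\]
Let $p\to0$ and then $l_0\to\infty$. Together with (\ref{Gamma}) and (\ref{leading}), this proves (\ref{expansion}).

For (\ref{Deltas}) we need the third moments. Let $\theta(l)$ be the maximum of $|\nu_l(P)|$ over monomials of degree three in the $Q_\Lambda^{ac}$. With $l_1$ as in the proof of Lemma \ref{lem:moments}, we have $\theta(l_1)\leq Cp^{3/2}$. For $l>l_1$, independence at $s=l-1$, Eq.~(\ref{mono}) and Lemma \ref{lem:moments} give
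\[
\theta(l)\leq2^{-1/2}\theta(l-1)+Cb_lp^{5/2}.
\]
Therefore $\theta(l-1)\leq Cp^2$ when $2^l\geq p^{-2}$. At $s=l-1$, the second derivative of $\nu_s(Q_1Q_2)$ is $b_l^2$ times a combination of products of two third moments, one from each half. It is thus $O(b_l^2p^4)$. The third derivative has total degree eight, so it is $O(b_l^3p^4)$ on the whole interval. Taylor's formula gives (\ref{Deltas}).
\end{proof}

For the HEA with $\sigma>1/2$, the number $\Theta_n$ increases with $n$ to
\[
\Theta(\beta)=\sum_{l=1}^\infty2^{l-1}\left[\exp\Big(\frac{4\beta^2\,2^{-2\sigma l}}{1-2^{-2\sigma}}\Big)-1\right].
\]
This function increases continuously from $0$ to $\infty$. We define $\beta_*(\sigma)$ by $\Theta(\beta_*)=1$, and state our main result.

\begin{thm}[Failure of the correlation inequality]\label{thm:main}
Consider the HEA with $\sigma>1/2$ and $\tau\geq0$.

(i) If $\beta>\beta_*(\sigma)$, then for every sufficiently large $h$ there are $c>0$ and $k_0$, independent of $n$, such that
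\[
\Delta_{ij}\leq-c\,2^{-2\sigma d(i,j)},\qquad f_n\geq\phi_k^{\NMF}+c\,2^{-(4\sigma-1)k}
\]
whenever $d(i,j)\geq k_0$ and $k_0\leq k<n$. In particular, (\ref{griffiths}) and (\ref{wouldbe}) are false.

(ii) Suppose that $\beta<\beta_*(\sigma)$ and $h$ is sufficiently large, or that $h=0$ and (\ref{W}) holds for all $n$. Then there are $c>0$ and $k_0$, independent of $n$, such that in the same ranges
\[
\Delta_{ij}\geq c\,2^{-2\sigma d(i,j)},\qquad f_n\leq\phi_k^{\NMF}-c\,2^{-(4\sigma-1)k}.
\]
\end{thm}

\begin{proof}
In case (i), $\Theta_n-1$ is bounded below by a positive constant for large $n$. By Theorem \ref{thm:expansion}, for each large $h$ the amplitude $\Gamma$ is bounded above by a negative constant, uniformly in large $n$. In case (ii), it is bounded below by a positive constant, by Theorem \ref{thm:expansion} or Theorem \ref{thm:centered}. Choose $k_0$ so large that these bounds apply for $n\geq k_0$, and that the error terms in Theorem \ref{thm:asym} are at most $|\Gamma|/2$. By (\ref{scales}), $v_l$ is of order $2^{-2\sigma l}$ and $\sum_{l>k}b_lv_l$ is of order $2^{-(4\sigma-1)k}$.
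\end{proof}

Both exponents are exact, by Theorem \ref{thm:asym}, and the free-energy inequalities persist as $n\to\infty$. The temperature $1/\beta_*$ is not low. Indeed $\Theta_n\geq4b$, so it is at least twice the zero-field critical temperature of the functional (\ref{closed}), which is given by $b=1$. Note also that multiplying the $h_i$ by independent random signs is a gauge transformation, which changes neither $\Delta_{ij}$ nor $f_n$. Thus symmetry of the field distribution is not enough to restore (\ref{griffiths}).

The closed formula (\ref{closed}) collects the remainders of all levels, and the low levels can compensate for the high ones. For DHM no compensation is needed: the proof of \cite[Theorem 5]{cbg} works for any non-negative couplings at the different levels, and in particular when some levels are switched off. For the spin glass the corresponding statement is false.

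\begin{thm}[Failure of the closed-form bound]\label{thm:closed}
Let $\sigma>1/2$, $\tau\geq0$ and $u>3/4$. Consider the HEA with the levels below $r$ switched off, at $\beta^2=u\,2^{(2\sigma-1)r}$, that is,
\[
v_l=\beta^2\sum_{m=\max(l,r)}^n2^{-2\sigma m}.
\]
For every sufficiently large $h$ there are $c>0$ and $r_0$ such that, for all $n\geq r\geq r_0$,
\[
f_n\geq\phi_0^{\NMF}+c\,2^{-r}.
\]
In particular, $f_n$ exceeds the Parisi free energy of the SK model with the same field and the same total variance $b$.
\end{thm}

\begin{proof}
Consider first any variances with $0<b\leq\bar b$, and fix $0<\delta<1$. The sum rule (\ref{sumrule}) gives $f_n-\phi_0^{\NMF}\geq-\frac14\int_0^n\Delta(s)\,db$. At the levels with $2^l\geq p^{-2}$ we use Theorem \ref{thm:expansion}. At the other levels, (\ref{twohalves}) gives $|\Delta(s)|\leq Cv_l$, and the sum of $b_lv_l$ over them is at most $p^{-2}\max_lv_l^2$. Hence, for $h$ large enough in terms of $\delta$, $\bar b$ and $\tau$,
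\begin{equation}\label{criterion}
f_n-\phi_0^{\NMF}\geq32p^3\sum_{l=1}^nb_lv_l\,(\Theta_{l-1}-1-\delta)-Cp^{-2}\max_lv_l^2 .
\end{equation}

In the model of the theorem, $b\leq\bar b\equiv u/(1-2^{1-2\sigma})$. The variances $v_1,\dots,v_r$ have a common value $v=\max_lv_l$, with $u\leq2^rv\leq2u$. For $l\leq r+1$ we have $\Theta_{l-1}\geq4v(2^{l-1}-1)$. In particular $\Theta_{l-1}\geq2$ for $l>r\geq2$, so these levels contribute non-negative terms to the sum in (\ref{criterion}). The levels $l\leq r$ contribute at least
\[
v^2\sum_{l=1}^r2^{l-1}\big[4v(2^{l-1}-1)-1-\delta\big]=v^2(2^r-1)\Big[\frac43v(2^r-2)-1-\delta\Big].
\]
Choose $\delta<4u/3-1$, and then fix a large $h$. For large $r$ this expression is at least a positive constant times $2^{-r}$. Since $p$ lies between two positive constants independent of $r$ and $n$, the last term of (\ref{criterion}) is $O(4^{-r})$. This proves the inequality. The last assertion holds because the Parisi free energy is at most the RS value $\phi_0^{\NMF}$.
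\end{proof}

The finite-volume bounds of \cite{cbg} hold for every real $\sigma$, and in that generality (\ref{criterion}) gives a counterexample without switching off any level. Take $\sigma=0$ and $\beta^2=u2^{-n}$ in (\ref{hea}). Then $b\leq2u$ and $\sum_lb_lv_l\leq6u^22^{-n}$, while $b_nv_n\Theta_{n-1}\geq(3-o(1))u^32^{-n}$ as $n\to\infty$. Also $\max_lv_l=un2^{-n}$. So $f_n>\phi_0^{\NMF}$ if $u>2$, $h$ is large, and $n$ is large enough in terms of $h$.

\section{Conclusions and Outlook}

We have determined, at high temperature or in a strong field, the leading overlap correlation of the HEA at large distance and the leading error of the NMF recursion of \cite{cbg}. Both are proportional to the same amplitude. This amplitude is positive in a centered Gaussian field, while for a field of large mean it changes sign at an explicit temperature. Below that temperature the overlap version of Griffiths' inequality fails for every $\sigma>1/2$. Since the resulting free-energy bounds fail too, no other correlation inequality can justify each step of the recursion for all fields.

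Two questions remain open. The first is whether (\ref{griffiths}) holds at all distances and temperatures in a centered Gaussian field; Theorem \ref{thm:centered} shows that the mechanism found here cannot produce a counterexample there. The second is whether the closed formula (\ref{closed}) bounds the free energy of the unmodified HEA for all $\sigma>1/2$ and all fields. By Theorems \ref{thm:main} and \ref{thm:closed}, a proof would have to use the lowest levels to compensate for the others.

\end{document}
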